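# The Price of Learning Primary Effects: Tight Bounds under a Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fink and Yang's algorithm repairs a selection of primary effects by promoting side effects. Their analysis does not bound the number of promotions, although promoting everything would defeat the purpose of learning. We ask how few promotions and examples a polynomial-time learner can use.

We consider propositional domains with unit costs and a fixed integer $C\ge2$. Suppose that $k$ promotions suffice for completeness with cost increase $C$, and that the domain has description size $S$. For bounded plan size and constant accuracy and confidence, we give a learner that makes $O(k^C)$ promotions. With $O(k^{C+1})$ promotions, it needs only $O(k^C\log S/\log k)$ solved examples.

Under the Strongish Planted Clique Hypothesis, both bounds are optimal. No polynomial-time learner makes $o(k^C)$ promotions, and none that makes $k^{O(1)}$ promotions uses $o(k^C\log S/\log k)$ examples. This holds although the learner knows the whole domain and, given unlimited time, would need $k$ promotions and no examples.

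## 1 Introduction

A planner that uses primary effects adds an operator to a plan only for certain designated effects. Fink and Yang [1997] defined the *cost increase* caused by this restriction and designed a learner that adds primary effects in order to keep the increase below a given bound. They sought a minimal selection, but controlled its size only by heuristics. For a domain with $L$ operators, at most $E$ effects per operator, and optimal plans of size at most $N$, they prescribed

$$\left\lceil \frac N\epsilon\ln\frac{L(E+1)}\delta\right\rceil$$

sample states for each of the $L$ operators.

Their task is an instance of speedup learning [Tadepalli and Natarajan, 1996], in which the domain is known and examples serve to save computation. Researchers have shown in other settings that efficient learners may need more data than unrestricted ones [Decatur *et al.*, 1999; Berthet and Rigollet, 2013].

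The closest result on solution size is due to Manurangsi *et al.* [2021]. Under their Strongish Planted Clique Hypothesis, the smallest set of vertices that spans $p$ edges cannot be approximated within $o(\sqrt p)$ in polynomial time. Our bound on promotions for $C=2$ is a planning counterpart of that result, and we adapt its proof.

We show that, under the same hypothesis, the cost increase is the *exponent* in both the size of the learned selection and the sample complexity.

### 1.1 Motivating Example

**Example 1**

A workshop has a special machine for each of $u^2$ jobs. Each job can also be done in two steps, by some pairs of a cutter and a drill. Suppose that $u$ particular cutters and $u$ particular drills together handle all jobs. Then $2u$ promotions give cost increase 2.

A learner that enables a machine or a pair of tools for each job makes about $u^2$ promotions. It may also have to see most of the jobs, if the catalog does not reveal which ones can arise. We show that there are domains in which an efficient learner cannot do substantially better.

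### 1.2 Overview of the Results

We assume propositional domains with unit costs and a fixed integer $C$. We also assume that adding $k$ primary effects to the initial selection gives cost increase at most $C$ on all solvable problems. An example is a problem with an optimal plan. Table 1 summarizes the bounds for polynomial-time learners with constant confidence.

| | Achievable (Theorem 1) | Not achievable (Theorems 2 and 3) |
|---|---|---|
| Promotions, for constant $N$ and $\epsilon$ | $O(k^C)$ | $o(k^C)$ |
| Examples, for constant $N$, $\epsilon\ge 1/k$, and $k^{O(1)}$ promotions | $O\!\left(\frac{k^C\log S}{\epsilon\log k}\right)$ | $o\!\left(\frac{k^C\log S}{\epsilon\log k}\right)$ |

Table 1: The main bounds. The lower bounds assume $C\ge2$ and the Strongish Planted Clique Hypothesis.

The upper bounds are unconditional. The number of examples does not depend on $N$, and it is logarithmic in the size of the domain. By comparison, Fink and Yang's learner can make $L-O(1)$ promotions when $C$ suffice (Example 2).

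The lower bounds hold even if every problem can be solved in one step. If the learner may ignore plan costs and need only keep problems solvable, then for $C\ge3$ they still hold with exponent $C-1$.

### 1.3 Outline of the Article

We define the learning problem in Section 2 and give the learner in Section 3. In Section 4, we state the hypothesis and construct the hard domains. We then prove the lower bounds on promotions (Section 5) and on examples (Section 6). Section 7 lists the remaining questions.

## 2 Learning Primary Effects

We first review justified plans (Section 2.1) and then specify what a learner must achieve (Section 2.2). We write $[u]=\{1,\dots,u\}$, and $\log$ has base 2. Hidden constants may depend on $C$ and on other quantities that we call constants.

### 2.1 Justified Plans and Cost Increase

An operator $\alpha$ has consistent sets of literals $\mathit{Pre}(\alpha)$ and $\mathit{Eff}(\alpha)$, and its cost is 1. A *problem* $(s,G)$ consists of a state $s$, which assigns a value to every atom, and a set $G$ of goal literals. Plans are totally ordered. A *selection* $P$ is a set of pairs $(\alpha,l)$ with $l\in\mathit{Eff}(\alpha)$, called primary effects.

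We *regress* $G$ through a plan $(\alpha_1,\dots,\alpha_p)$ by setting

$$G_p=G,\qquad G_{i-1}=(G_i\setminus\mathit{Eff}(\alpha_i))\cup\mathit{Pre}(\alpha_i).$$

The plan solves $(s,G)$ exactly when $G_0\subseteq s$ and no $\alpha_i$ negates a literal of $G_i$. A solution is *$P$-justified* if every $\alpha_i$ has a primary effect in $G_i$. This is Definition 2 of Fink and Yang, applied to total-order plans. A $P$-justified plan stays justified when $P$ grows.

A selection has *cost increase at most $C$* if every solvable problem has a justified solution at most $C$ times as long as an optimal one. In particular, such a selection is complete. A *one-step problem* is a problem that some single operator solves.

**Lemma 1** *Let $(\alpha_1,\dots,\alpha_p)$ solve $(s_0,G)$ and pass through states $s_1,\dots,s_p$. Set $G^p=G$. For $i=p,\dots,1$, let $\Pi_i$ be any solution of $(s_{i-1},G^i)$, and let $G^{i-1}$ be the result of regressing $G^i$ through $\Pi_i$.*

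*Then every $(s_{i-1},G^i)$ is a one-step problem. The concatenation $\Pi_1\cdots\Pi_p$ solves $(s_0,G)$, and it is $P$-justified if every $\Pi_i$ is.*

**Proof** We have $G^p\subseteq s_p$, and the correctness of $\Pi_i$ gives $G^{i-1}\subseteq s_{i-1}$. Thus $\alpha_i$ solves $(s_{i-1},G^i)$. Regressing $G$ through the concatenation produces the same sets as regressing through its pieces, which proves the other claims. □

We call this process a *repair* of the plan. It shows that $P$ has cost increase at most $C$ exactly when every one-step problem has a $P$-justified solution of size at most $C$.

Fink and Yang's criterion tests only one goal for each operator and state. We do not use it, because a plan justified for a goal need not be justified for its subsets.

### 2.2 Learners

An *instance* is a domain together with an initial selection $P_0$. We denote the length of its explicit description by $S$. The instance is *$(k,C)$-repairable* if adding at most $k$ primary effects to $P_0$ gives cost increase at most $C$.

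**Definition 1** *A* learner *for $C$ receives a $(k,C)$-repairable instance and the values $k,N,\epsilon,\delta$, where $2\le k\le S$. It may draw independent examples from an unknown distribution. Each example is a problem with an optimal plan of size at most $N$.*

*With probability at least $1-\delta$, the learner must output a selection $P$ with error at most $\epsilon$. The* error *is the probability that a random problem has no $P$-justified solution within $C$ times the optimal size.*

The number of *promotions* is $|P\setminus P_0|$. A learner is *efficient* if its running time is polynomial in $S$, $N$, $1/\epsilon$, and $\log(1/\delta)$. A *lenient* learner is defined in the same way, except that its error counts only the problems that have no $P$-justified solution of any size.

With unlimited time, a learner can try all sets of at most $k$ promotions against all one-step problems, without drawing examples. This search is in the second level of the polynomial hierarchy, so it takes polynomial time if $\mathrm P=\mathrm{NP}$. Our lower bounds therefore require some complexity assumption.

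## 3 Learning with Few Promotions

We now describe a learner based on multiplicative weights, as in Winnow [Littlestone, 1988] and online set cover [Alon *et al.*, 2009]. We convert its mistake bound to a sample bound by stopping at a random time [Helmbold and Warmuth, 1995].

### 3.1 The Algorithm

A *patch* is a set $X$ of at most $C$ pairs $(\alpha,l)\notin P_0$ with $l\in\mathit{Eff}(\alpha)$. There are at most $S^C$ patches. A patch *serves* a one-step problem if the problem has a $(P_0\cup X)$-justified solution of size at most $C$. We can check this in polynomial time by enumeration. When a repair *uses* $X$ at step $i$, it takes as $\Pi_i$ the first such solution in a fixed order.

Let $q=k^C$, and let $\Delta$ be an integer with $4\le\Delta\le2k$. The algorithm in Figure 1 assigns weights to patches. A one-step problem is *light* if the patches that serve it carry less than $1/(q\Delta)$ of the total weight.

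> **Weight-Learner**
> 1. Give every patch weight 1. Set $B=\lceil Cq\ln S/(\ln\Delta-1)\rceil$ and $m=\lceil8B/\epsilon\rceil$.
> 2. Choose $m'$ uniformly from $\{0,\dots,m-1\}$, and repeat $m'$ times:
>
>    (A) Draw an example and repair its plan. At each step, use a serving patch chosen at random in proportion to weight.
>
>    (B) On reaching a light problem, multiply the weights of all patches that serve it by $\Delta$, and abandon the example.
> 3. Draw $N$ lists of $r=\lceil q\Delta\ln(8N/\epsilon)\rceil$ patches each, independently and in proportion to weight.
> 4. Return the union of $P_0$ and all listed patches.

Figure 1: Learning primary effects by reweighting patches.

### 3.2 Number of Promotions and Examples

**Theorem 1** *For every fixed integer $C\ge1$ and every integer $4\le\Delta\le2k$, there is an efficient learner that uses*

$$O\!\left(\Delta Nk^C\log\frac{2N}\epsilon\right)\text{ promotions}\quad\text{and}\quad O\!\left(\frac{k^C\log S}{\epsilon\log\Delta}\log\frac2\delta\right)\text{ examples.}$$

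**Proof** Fix a set $X^*$ of at most $k$ promotions that gives cost increase at most $C$. A justified plan needs only one primary effect per operator. Hence every one-step problem is served by one of the at most $q$ patches formed from $C$-tuples over $X^*$. If $X^*$ is empty, we take the empty patch.

Each update multiplies the weight of one of these patches by $\Delta$. It multiplies the total weight by at most $1+1/q$. After $b$ updates, we therefore have

$$\Delta^{b/q}\le S^Ce^{b/q},$$

so $b\le B$. Since $m'$ is uniform, the probability that one further example would cause an update is at most $B/m\le\epsilon/8$.

Now repair a fresh example by using, at step $i$, the first serving patch of list $i$. The *failure rate* of the lists is the probability, over the example, that some step finds no such patch. By Lemma 1, the error is at most the failure rate.

Extend the lists to infinite sequences of independent draws. The problem at step $i$ depends only on the example and on lists with larger indices. Thus the repair has the same distribution as in Step 2A, and it reaches a light problem with probability at most $\epsilon/8$. A problem that is not light is missed by the first $r$ entries of its list with probability at most $e^{-r/(q\Delta)}\le\epsilon/(8N)$.

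The expected failure rate is therefore at most $\epsilon/4$. By Markov's inequality, the rate is at most $\epsilon/2$ with probability at least $1/2$.

We run the algorithm $\lceil\log(2/\delta)\rceil$ times, and keep the lists that fail least often on $O(\epsilon^{-1}\log(2/\delta))$ fresh examples. With probability at least $1-\delta/2$, some run has rate at most $\epsilon/2$. By Chernoff bounds, with probability at least $1-\delta/2$, the empirical threshold $3\epsilon/4$ separates all such runs from all runs with rate above $\epsilon$. The result has at most $CNr$ promotions. □

The choices $\Delta=4$ and $\Delta=2k$ give the upper bounds in Table 1.

## 4 Hard Planning Domains

We state the hardness assumption (Section 4.1) and then encode covering problems as planning domains (Section 4.2). The encoding must let a small cover repair *every* problem in the domain, including those that never occur as examples.

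### 4.1 The Planted Clique Hypothesis

**Strongish Planted Clique Hypothesis (SPCH)** [Manurangsi *et al.*, 2021] *There is a constant $\theta\in(0,1/2)$ such that no randomized algorithm with running time $n^{o(\log n)}$ does both of the following:*

1. *accepts the random graph $G(n,1/2)$ with probability at most $1/3$;*
2. *accepts with probability at least $2/3$ when a clique is planted on $\kappa=\lceil n^\theta\rceil$ random vertices.*

We express little-$o$ bounds through a function $\omega(k)$. It may be any nondecreasing, unbounded, positive integer function that is computable in time polynomial in $k$.

For a constant $c\ge2$, both reductions use the parameters

$$u=2^{\lceil\sqrt{\log n}\rceil},\qquad k=cu,\qquad w=\left\lfloor\min\{\omega(k)^{1/c},\ \log\log n\}\right\rfloor. \tag{1}$$

Thus $k=n^{o(1)}$ and $w\to\infty$. We assume throughout that $n$ is sufficiently large.

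Our instances have $\log S=O((\log n)^2/w)$. An efficient learner therefore runs on them in time $n^{o(\log n)}$, and they satisfy $\log S\le(\log k)^4$. On an instance that is not repairable, the learner may exceed its bounds on time, examples, or promotions. In that case, the reduction stops it and rejects.

### 4.2 From Covering Systems to Domains

A *covering system* of arity $c$ has disjoint sets of *items* $V_1,\dots,V_c$, some Boolean *key variables*, and a list of *requests*. Each request $\rho$ has a relation $R_\rho\subseteq V_1\times\dots\times V_c$ and a list of *faults*, which are conjunctions of key literals.

An assignment $x$ to the key variables *opens* $\rho$ if it satisfies none of the faults of $\rho$. A request is *open* if some assignment opens it. A set of items *covers* $\rho$ if it includes all entries of some tuple in $R_\rho$.

Our domains have an operator **step**$(v)$ for each item and an operator **jump**$(\rho)$ for each request. These operators have no primary effects in $P_0$. All effects of all other operators are primary.

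We say that a selection *meets* $\rho$ if it gives a primary effect to **jump**$(\rho)$, or to all the **step** operators of some tuple in $R_\rho$.

**Lemma 2** *Fix $c\ge2$. From a covering system of arity $c$, we can construct in polynomial time two instances: (a) with $C=c$, and (b) with $C=c+1$. They have the following properties.*

1. *If at most $k$ items cover all open requests, the instance is $(k,C)$-repairable.*
2. *Given $\rho$ and an assignment $x$ that opens it, we can construct a problem $\mathit{Prob}(\rho,x)$ for which* **jump**$(\rho)$ *is an optimal plan.*
3. *If $\mathit{Prob}(\rho,x)$ has a $P$-justified solution, of size at most $c$ in (a) or of any size in (b), then $P$ meets $\rho$.*

**Proof** Both domains contain the key variables and an atom $a_\rho$ for each request. No operator changes these atoms. By Lemma 1, we need to check Property 1 only for one-step problems $(s,G)$.

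Suppose that a solution uses only operators whose effects are all primary. We can make it justified by repeatedly deleting an operator that has no effect in its regressed goal. It therefore suffices to consider problems solved by a **step** or a **jump**.

*Construction (a).* We add atoms $f_j,g_j,h_j$ for $j\in[c]$, and an atom $z_t$ for every tuple $t\in V_1\times\dots\times V_c$. Let $Z$ be the set of all $z_t$. For $v\in V_j$, let $Z_v=\{z_t:t_j\ne v\}$. Table 2 gives the operators.

| Operator | Preconditions | Effects |
|---|---|---|
| **step**$(v)$, $v\in V_j$ | $f_j,\ \neg h_j$ | $\neg f_j,\ g_j,\ Z_v$ |
| **jump**$(\rho)$ | $a_\rho$; all $f_i$; all $\neg h_i$; $z_t$ for $t\in R_\rho$ | all $\neg f_i$; all $g_i$; $Z$ |
| **begin**$(v)$, $v\in V_j$ | $f_j$ | $\neg f_j,\ h_j,\ Z_v$ |
| **end**$(j)$ | $h_j$ | $\neg h_j,\ g_j$ |
| **almost**$(j)$ | all $f_i$ | all $\neg f_i$; $g_i$ for $i\ne j$; $Z$ |
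| **bypass**$(\rho,\varphi)$, $\varphi$ a fault of $\rho$ | $a_\rho,\ \varphi$ | all $\neg f_i$; all $g_i$; $Z$ |

Table 2: The operators of Construction (a).

Let $W$ cover all open requests. For each $v\in W\cap V_j$, we promote the effect $g_j$ of **step**$(v)$. Any **step**$(v)$ can be replaced by **begin**$(v)$ and **end**$(j)$, which reach the same state. Suppose next that **jump**$(\rho)$ solves $(s,G)$.

- If $s$ satisfies a fault of $\rho$, a **bypass** solves the problem.
- If some $g_j$ is not in $G$, then **almost**$(j)$ solves it.
- Otherwise, $\rho$ is open and $W$ includes a tuple $t\in R_\rho$. The plan **step**$(t_1),\dots,$**step**$(t_c)$ achieves all of $Z$ except $z_t$, which is already true. It thus reaches the same state as **jump**$(\rho)$, and its $j$th operator is justified by $g_j$.

This proves Property 1.

In the initial state of $\mathit{Prob}(\rho,x)$, the key variables have the values $x$. The other true atoms are $a_\rho$, all $f_j$, and the $z_t$ with $t\in R_\rho$. The goal is $Z\cup\{g_1,\dots,g_c\}$, so Property 2 holds.

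Consider a solution of size at most $c$ that does not use **jump**$(\rho)$. No **bypass** and no other **jump** is ever applicable. An operator **almost**$(j)$ could only come first. It would leave $g_j$ false and no operator applicable, so it does not occur.

Each remaining operator achieves at most one of the $c$ atoms $g_j$, so each operator in the solution achieves exactly one. This excludes **begin**, and hence also **end**. The solution thus consists of the **step** operators of a tuple $t$. None of them achieves $z_t$, so $t\in R_\rho$. Every operator of a justified plan has a primary effect, which gives Property 3.

*Construction (b).* The changeable atoms are $g$ and the bits of $c$ registers. The items of $V_j$ have distinct nonzero names. The operator **step**$(v)$ has no preconditions and writes the name of $v\in V_j$ into register $j$. The operator **jump**$(\rho)$ has precondition $a_\rho$ and effect $g$.

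A *permit* is a conjunction of one of three kinds:

- all atoms $a_\rho$ are false;
- $a_\rho$ and a specified fault of $\rho$ hold;
- $a_\rho$ holds, and the registers contain a specified tuple of $R_\rho$.

For every permit and every full assignment to the changeable atoms, we add a **set** operator with the permit as its precondition and the assignment as its effect.

We promote one effect of **step**$(v)$ for each $v\in W$. Consider a one-step problem whose goal does not already hold. If a permit of the first two kinds holds, one **set** solves it. Otherwise, $a_\rho$ holds for an open request $\rho$. We then write a tuple of $R_\rho$ from $W$ and apply a **set**, whose preconditions justify the $c$ writes. This proves Property 1.

In $\mathit{Prob}(\rho,x)$, the key variables have the values $x$, the only other true atom is $a_\rho$, and the goal is $g$. A solution without **jump**$(\rho)$ must contain a **set**. The first **set** needs a tuple of $R_\rho$ in the registers, and only the **step** operators of that tuple can have written it. □

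**Example 2**

Apply Construction (a) to a system with one item in each $V_j$ and many requests. Let every request have no faults and contain the only tuple. Then $C$ promotions suffice.

Fink and Yang's learner promotes an effect of an operator only when it fails to replace that operator. If its planner finds a replacing plan whenever one exists, it never promotes an effect of a **step**. When it tests **jump**$(\rho)$ on the initial state of $\mathit{Prob}(\rho,x)$, it then finds no replacement of size $C$. It makes $L-O(1)$ promotions, whatever the order of processing operators.

## 5 Lower Bound on the Number of Promotions

We now show that the factor $k^C$ in the number of promotions cannot be reduced.

**Theorem 2** *Assume SPCH, and fix $C\ge2$. No efficient learner makes at most $k^C/\omega(k)$ promotions, even if $N=1$, $\epsilon=\delta=1/4$, and $\log S\le(\log k)^4$. For $C\ge3$, the same holds for lenient learners with $k^{C-1}$ in place of $k^C$.*

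We use the randomized graph product [Berman and Schnitger, 1992]. Let $H$ be a graph on $n$ vertices, and let $\ell=\lceil(\log n)/w\rceil$. Each $V_j$ consists of $u$ *parts*, each with $\lceil un^{(1-\theta)\ell}\rceil$ items. Each item carries an independent, uniformly random sequence of $\ell$ vertices of $H$. In total, there are at most $n^{(1-3\theta/4)\ell}$ items.

Two items are *compatible* if every vertex of one is equal or adjacent to every vertex of the other. The next lemma follows the soundness argument of Manurangsi *et al.* We give a proof because their statement covers only sets of at most $\ell$ items.

**Lemma 3** *Let $H$ be drawn from $G(n,1/2)$, and let $D=\lceil64\log n/(\theta^2\ell)\rceil$. With probability $1-o(1)$, every nonempty set of at most $k^c$ items has a member that is compatible with fewer than $D$ other members.*

**Proof** Suppose that $r\le k^c$ items carry fewer than $\theta r\ell/2$ distinct vertices. Then more than $(1-\theta/2)r\ell$ of their entries repeat an earlier entry. The probability that some $r$ items behave this way is at most

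$$n^{(1-3\theta/4)r\ell}\cdot2^{r\ell}\left(\frac{r\ell}n\right)^{(1-\theta/2)r\ell}\le\left(2r\ell\,n^{-\theta/4}\right)^{r\ell}.$$

Since $r\ell=n^{o(1)}$, the sum over $r$ is $o(1)$. We fix items for which this event does not occur, and then draw $H$.

A *configuration* is a set of $r\le k^c$ items, with $D$ other members chosen for each member. There are at most $2^{r(\ell\log n+cD\log k)}$ configurations of size $r$.

Suppose that all chosen pairs are compatible. The configuration carries at least $\theta r\ell/2$ vertices. Each of them must be adjacent to at least $\theta D\ell/2-1\ge\theta D\ell/4$ specified vertices. Thus $H$ must contain at least $\theta^2rD\ell^2/16$ specified edges.

Both $\ell\log n$ and $cD\log k$ are at most $\theta^2D\ell^2/64$. The probability that some configuration has all its pairs compatible is therefore at most

$$\sum_{r\ge1}2^{-\theta^2rD\ell^2/32}\le\sum_{r\ge1}n^{-2r\ell}=o(1).\qquad\square$$

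**Proof of Theorem 2** We use Construction (a) with $c=C$. For lenient learners, we use Construction (b) with $c=C-1$. Suppose that the learner makes at most $K=k^c/\omega(k)$ promotions.

For each $\tau\in[u]^c$, we create a request with no faults. Its relation consists of the tuples of pairwise compatible items whose $j$th entry lies in part $\tau_j$ of $V_j$. The resulting instance has size $n^{O(\ell)}$. We run the learner on the uniform distribution over the $u^c$ corresponding problems. We accept $H$ if the output meets at least half of the requests.

Suppose that $H$ has a planted clique. With probability at least $1-ke^{-u}$, every part has an item that lies inside the clique. One such item from each part gives a cover of size $k$, so the instance is $(k,C)$-repairable. By Lemma 2, we accept with probability at least $3/4-o(1)$.

Suppose now that $H$ has no planted clique. At most $K$ items receive a promotion. By Lemma 3, with probability $1-o(1)$, we can order them so that each is compatible with fewer than $D$ later items. They then contain at most $KD^{c-1}$ pairwise compatible tuples, and each tuple belongs to only one request.

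Since $D=O(w)$ and $K\le k^c/w^c$, the number of requests that the output meets is at most

$$K+KD^{c-1}=O(k^c/w)=o(u^c).$$

We thus accept with probability $o(1)$, which contradicts SPCH. □

## 6 Lower Bound on the Sample Complexity

We next allow the learner any polynomial number of promotions, and bound the number of examples.

**Theorem 3** *Assume SPCH, and fix $C\ge2$ and $A\ge1$. Let $\epsilon=\epsilon(k)$ be a rational number, computable in time polynomial in $k$, that lies in $[1/k,1/4]$ for large $k$. No efficient learner makes at most $k^A$ promotions and draws at most*

$$\frac{k^C\log S}{\omega(k)\,\epsilon\log k}$$

*examples, even if $N=1$, $\delta=1/4$, and $\log S\le(\log k)^4$. For $C\ge3$, the same holds for lenient learners with $k^{C-1}$ in place of $k^C$.*

We construct many groups of requests, with one open request in each group. The same $k$ items cover all open requests. Nevertheless, seeing which requests are open in some groups does not help to predict the others.

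We first restate the hypothesis in a convenient form (Section 6.1). We then build the covering system (Sections 6.2 and 6.3) and analyze the learner (Section 6.4). We choose $c$ and the construction as in the proof of Theorem 2.

### 6.1 Tests with a Constant Advantage

Let $\nu=\lfloor n/(\log n)^2\rfloor$, and let $\mathcal G^-$ denote $G(\nu,1/2)$. To draw from $\mathcal G^+$, we draw from $\mathcal G^-$, mark each vertex independently with probability $\kappa/n$, and join all marked vertices.

We need a simple amplification lemma. Hirahara and Shimizu [2024] give much stronger results of this kind.

**Lemma 4** *Assume SPCH, and fix $\eta>0$. There is no algorithm with running time $n^{o(\log n)}$ whose acceptance probability on $\mathcal G^+$ exceeds that on $\mathcal G^-$ by at least $\eta$ for all large $n$.*

**Proof** Given a graph on $n$ vertices, take the subgraphs induced by $\lceil\log n\rceil$ disjoint sets of $\nu$ vertices. Without a planted clique, they are independent samples from $\mathcal G^-$.

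With a planted clique, the membership indicators of these $o(n)$ vertices are draws without replacement. Diaconis and Freedman [1980] showed that $r$ draws with and without replacement, from an urn of $n$ balls of two colors, differ by at most $4r/n$ in total variation. The subgraphs are therefore within $o(1)$ of independent samples from $\mathcal G^+$.

Run the algorithm on these subgraphs and on as many fresh samples from $\mathcal G^-$. Accept if the first acceptance frequency exceeds the second by at least $\eta/2$. This test errs with probability $o(1)$, which contradicts SPCH. □

### 6.2 A Chain of Planted Graphs

Abram *et al.* [2023] used the edges of a hidden subgraph to mask secret bits. Bogdanov *et al.* [2024] extended this method to higher arity under an assumption about hypergraphs. We instead chain ordinary graphs: the bits hidden by one graph are the names of marked vertices in the next. This resembles the composition of pseudorandom synthesizers [Naor and Reingold, 1999].

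Let $\beta$ be the least multiple of $w^c$ that is at least $(1-\theta/2)\log n$. Then $2^\beta\le n^{1-\theta/3}$. A *word* is a string of $\beta$ bits. For $j\in[c]$, a *$j$-label* is a sequence of $\ell_j=\beta/w^j$ words. For $j<c$, we have

$$\ell_j\,\ell_1=\ell_{j+1}\,\beta,$$

so we can also read a $(j+1)$-label as an $\ell_j\times\ell_1$ matrix of bits.

We draw $H_1,\dots,H_{c-1}$ independently from $\mathcal G^+$. In $H_j$, we fix disjoint *blocks* of $2^\beta$ vertices:

$$U_{\pi,a}\quad(\pi\in[u]^j,\ a\in[\ell_j]),\qquad U'_{j,i,a'}\quad(i\in[u],\ a'\in[\ell_1]).$$

There are $n^{o(1)}$ blocks, so they fit. The vertices of each block are named by words. The *secret word* of a block is the name of its first marked vertex, or zero if it has none. A block has no marked vertex with probability at most $\exp(-n^{\theta/2})$.

For $\pi\in[u]^j$ with $j<c$, let $\sigma_\pi$ be the $j$-label formed by the secret words of the blocks $U_{\pi,a}$. For $\tau\in[u]^c$, let $\sigma_\tau$ be an independent, uniformly random $c$-label.

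The *table of level $j$* has one bit for each pair of vertices $v\in U_{\pi,a}$ and $v'\in U'_{j,i,a'}$. This bit is

$$\sigma_{\pi i}[a,a']\ \oplus\ \mathbf 1[v\text{ and }v'\text{ are not adjacent in }H_j], \tag{2}$$

where $\pi i$ is $\pi$ followed by $i$.

The table defines a map $\Phi_{\pi,i}$ from a $j$-label $x$ and a 1-label $y$ to a $(j+1)$-label. Entry $(a,a')$ of $\Phi_{\pi,i}(x,y)$ is the table bit for the vertex named $x_a$ in $U_{\pi,a}$ and the vertex named $y_{a'}$ in $U'_{j,i,a'}$.

The items of $V_j$ are the triples $(j,i,y)$, where $i\in[u]$ and $y$ is a 1-label. A tuple $t$ has *type* $\tau\in[u]^c$ if its entries have the form $(j,\tau_j,y^j)$. We define its *value* $F(t)$ by

$$x^1=y^1,\qquad x^{j+1}=\Phi_{\tau_1\dots\tau_j,\;\tau_{j+1}}(x^j,y^{j+1}),\qquad F(t)=x^c.$$

The value can be computed from the tables alone.

Let $W$ consist of the items $(1,i,\sigma_i)$ and the items $(j+1,i,y)$ in which $y$ lists the secret words of the blocks $U'_{j,i,a'}$. Then $|W|=cu=k$.

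Suppose that every block has a marked vertex, and let $t$ be the tuple of type $\tau$ in $W$. Marked vertices are adjacent, so induction using Expression 2 gives $x^j=\sigma_{\tau_1\dots\tau_j}$. Hence

$$F(t)=\sigma_\tau. \tag{3}$$

### 6.3 Requests and Locks

Let $\mu=\lceil(cA+1)\log k\rceil$. A $c$-label has $\beta^2/w^c$ bits, which is much more than $\mu$. We cut from it $J=\lfloor\beta^2/(w^c\mu)\rfloor$ disjoint *pieces* of $\mu$ bits.

A *group* is a pair $\gamma=(\tau,e)\in[u]^c\times[J]$. The number of groups is

$$T=u^cJ=\Omega\!\left(\frac{k^c\beta^2}{w^c\log k}\right). \tag{4}$$

Let $b_\gamma$ be piece $e$ of $\sigma_\tau$. These $T$ strings are independent and uniform.

For each group $\gamma=(\tau,e)$ and each $b\in\{0,1\}^\mu$, we create a request $(\gamma,b)$. Its relation consists of the tuples $t$ of type $\tau$ for which piece $e$ of $F(t)$ equals $b$. The relations within a group are disjoint. By Equality 3, $W$ covers every request $(\gamma,b_\gamma)$ if every block has a marked vertex.

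We give each request an independent graph, called its *lock*. We draw the lock from $\mathcal G^+$ if $b=b_\gamma$, and from $\mathcal G^-$ otherwise.

The key variables encode a list of $\lambda=\lceil(\log n)^2\rceil$ vertex numbers. A fault specifies either an invalid number at one position, or two positions that hold vertices which are equal or nonadjacent in the lock. There are polynomially many faults in $n$, and a request is open exactly when its lock has a clique of size $\lambda$.

A lock from $\mathcal G^-$ has such a clique with probability at most $n^\lambda2^{-\lambda(\lambda-1)/2}\le1/n$. A lock from $\mathcal G^+$ has fewer than $\lambda$ marked vertices with probability at most $1/n$. Otherwise, we take its first $\lambda$ marked vertices as its key $x_\gamma$.

There are $T2^\mu=n^{o(1)}$ requests. Thus, with probability $1-o(1)$, all keys $x_\gamma$ exist, the open requests are exactly the $(\gamma,b_\gamma)$, and $W$ covers them. In that case, the instance of Lemma 2 is $(k,C)$-repairable.

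There are $k2^{\beta^2/w}$ items, so $\log S=O(\beta^2/w)$. By Equality 4 and the inequality $\omega(k)\ge w^c$, a learner that violates Theorem 3 draws at most

$$m=O\!\left(\frac{T}{w\epsilon}\right) \tag{5}$$

examples.

### 6.4 Predicting an Unseen Group

**Proof of Theorem 3** We use the following distribution of examples. With probability $1-4\epsilon$, the example has an empty goal and an empty plan. Otherwise, we choose a uniform group $\gamma$ and return $\mathit{Prob}((\gamma,b_\gamma),x_\gamma)$ with its one-operator plan.

In experiment $\mathcal E_0$, we construct the instance, choose an independent uniform *test group* $\gamma^*$, and run the learner. We reject if an example from group $\gamma^*$ is drawn, or if a required key does not exist. Otherwise, we accept exactly when the output meets $(\gamma^*,b_{\gamma^*})$. The experiment never uses the key $x_{\gamma^*}$.

Suppose first that we do not reject examples from the test group. With probability at least $3/4-o(1)$, the learner outputs a selection with error at most $\epsilon$. By Lemma 2, this selection meets $(\gamma,b_\gamma)$ for at least three quarters of the groups, and it is independent of $\gamma^*$. By Equality 5, an example from the test group occurs with probability at most $4\epsilon m/T=o(1)$. Therefore,

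$$\Pr[\mathcal E_0\text{ accepts}]\ge\frac9{16}-o(1). \tag{6}$$

For $1\le j\le c-1$, we obtain $\mathcal E_j$ from $\mathcal E_0$ by replacing the tables of levels $1,\dots,j$ with independent uniform bits. We obtain $\mathcal E_c$ from $\mathcal E_{c-1}$ by drawing the lock of $(\gamma^*,b_{\gamma^*})$ from $\mathcal G^-$.

In $\mathcal E_c$, all tables are uniform and all locks of the test group come from $\mathcal G^-$. The examples come only from other groups. Hence $b_{\gamma^*}$ is uniform, even given $\gamma^*$ and everything that the learner sees.

With $K\le k^A$ promotions, the output enables at most $K$ **jump** operators and at most $K^c$ tuples. It thus meets at most $K+K^c$ of the $2^\mu$ requests in the test group, and

$$\Pr[\mathcal E_c\text{ accepts}]\le\frac{2k^{cA}}{2^\mu}\le\frac2k. \tag{7}$$

It remains to turn this gap into a test. Given a graph $H$ on $\nu$ vertices, we choose $j\in[c]$ uniformly.

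If $j<c$, we run $\mathcal E_{j-1}$ with $H$ in the role of $H_j$, and generate everything else ourselves. This does not require the marked vertices of $H$. Their names enter only the table of level $j-1$, which is absent or has been replaced. The strings $\sigma_{\pi i}$ in Expression 2 come from $H_{j+1}$, or are uniform if $j=c-1$, so we know them.

If $H$ comes from $\mathcal G^+$, we obtain exactly $\mathcal E_{j-1}$. If it comes from $\mathcal G^-$, each bit of level $j$ is masked by a different independent edge. That table is then uniform and independent of the other data, and we obtain exactly $\mathcal E_j$.

If $j=c$, we run $\mathcal E_{c-1}$ with $H$ as the lock of $(\gamma^*,b_{\gamma^*})$, whose key is never needed. We obtain $\mathcal E_{c-1}$ on $\mathcal G^+$ and $\mathcal E_c$ on $\mathcal G^-$.

The differences between consecutive experiments telescope. By Inequalities 6 and 7, the test has advantage at least $1/(2c)$. It runs in time $n^{o(\log n)}$, which contradicts Lemma 4. □

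## 7 Conclusions

We have bounded the resources needed to learn primary effects in propositional domains with unit costs, when $k$ promotions suffice for a fixed cost increase $C\ge2$.

**Learning**

For constant plan size, accuracy, and confidence, an efficient learner can limit itself to $O(k^C)$ promotions. With $O(k^{C+1})$ promotions, it needs $O(k^C\log S/\log k)$ examples.

**Limits**

Under SPCH, neither bound can be improved by an unbounded, efficiently computable function of $k$. Since the hard instances satisfy $\log S\le(\log k)^4$, allowing extra factors polylogarithmic in $S$ does not lower the exponent.

**Open questions**

We do not know whether the factor $N$ in the number of promotions is necessary. For lenient learners, our bounds leave a gap between the exponents $C-1$ and $C$. Finally, our results count added primary effects, and the hard instances have large initial selections. It remains to determine whether similar bounds hold for the branching factor of the resulting planner.
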